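\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,bm}
\usepackage[ruled,vlined]{algorithm2e}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Eh}{\hat{\mathbb{E}}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\hh}{\mathbf{h}}
\newcommand{\rr}{\mathbf{r}}
\newcommand{\dl}{\bm{\delta}}
\newcommand{\nz}{\bm{\xi}}
\newcommand{\ta}{\bm{\tau}}
\newcommand{\mb}{\bar{\bm{\mu}}}
\newcommand{\Sg}{\bar{\Sigma}}
\DeclareMathOperator{\err}{err}

\begin{document}
\title{Blind Linear Discriminant Analysis:\\ finding the LDA projection from unlabelled data in unknown noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
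\maketitle

\begin{abstract}
Minimally informed Linear Discriminant Analysis (MILDA) computes Fisher's projection from unlabelled data when one ground-truth statistic of the classes is supplied. We show that this statistic can be removed almost entirely, in polynomial time, whenever the noise is independent of the labels. The noise may be any sequence of vectors, subject to a single tail bound along the LDA direction itself. For every fixed class separation, class imbalance and accuracy, the unlabelled data yield a list of polynomially many vectors, one of which approximates the LDA projection. In dimension $D$, of the order of $\log D$ labels then suffice to select it, and this order is necessary. If the classes are balanced and the noise is i.i.d.\ with unimodal projections and bounded fourth moments, no labels are needed once the Mahalanobis distance between the classes exceeds $2\sqrt3$. The projection is then estimated at rate $\sqrt{D/N}$ from $N\ge D^{O(1)}$ samples. The constant $2\sqrt3$ is sharp. The main result also holds for any bounded source in place of a class label, and so extracts an independent component from noise that need not be Gaussian, stationary or independent over time.
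\end{abstract}

\section{Introduction}
Linear Discriminant Analysis (LDA) projects two classes onto the direction that best separates their averages relative to their spread \cite{Fisher}. The class statistics that define this direction are normally estimated from labels. Heintz, Francart and Bertrand \cite{MILDA} showed that the labels can be replaced by one class average, by the direction between the averages, or by the class covariances. Their MILDA model makes no distributional assumption, but in dimension $D$ each of these inputs consists of at least $D-1$ real numbers. They ask which assumptions on the data could take the place of such an input.

The known efficient methods that need no input restrict the distribution of the data in all directions. For Gaussian classes, one can use kurtosis, $L_1$ principal components or spectral methods \cite{Pena,MartinClemente,Brubaker,Davis}. Other algorithms cover well-separated strongly log-concave classes \cite{Jia}, product distributions with a margin \cite{Cao} and, in quasi-polynomial time, certain anti-concentrated classes \cite{Bakshi}. One can also treat the label as a source in independent component analysis. Guarantees then exist when the remainder of the signal consists of other independent sources and Gaussian noise \cite{Arora,Goyal}, or when the data factor over orthogonal subspaces \cite{VempalaXiao}.

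A separate literature studies identifiability when the noise law is unknown. It uses characteristic functions together with symmetry of the noise \cite{Bordes,Hunter} or independence between blocks of noise coordinates \cite{Gassiat}. The lines on which a binary source makes the characteristic function vanish are used in \cite{XiaoFang}. Such zeros are also our starting point. In high dimension, however, a random ray meets them only at a distance of order $\sqrt D$, where the characteristic function can be exponentially small.

In this paper, we assume that the noise is independent of the labels and has light tails along the unknown LDA direction. It may otherwise contain any number of clusters, stronger binary interferers or deterministic drifts. We prove the following.
\begin{itemize}
\item With \textbf{no prior information}, a polynomial-time algorithm returns a list that contains the LDA projection up to any fixed accuracy. This holds for every fixed separation, however small, and every fixed class imbalance, neither of which has to be known exactly.
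\item With \textbf{a logarithmic number of labels}, the projection can be selected from the list. No form of side information can do with fewer than $\log_2D-O(1)$ bits.
\item For \textbf{balanced classes in unimodal i.i.d.\ noise} with bounded fourth moments, the projection is found without any side information if the Mahalanobis distance exceeds $2\sqrt3$. At or below this distance, it is in general not identifiable.
\end{itemize}
To our knowledge, the first result is the first polynomial-time guarantee for this problem that places no condition on the noise outside a single direction.

The proof turns a zero of the moment generating function of the label into a matrix that approximately copies a tensor built from the LDA direction. Random contractions of this matrix then reveal the direction. Two borrowed ideas are used: the ``lurking isometry'' argument of interpolation theory \cite{Agler}, and the rounding of tensors of logarithmic order by Gaussian vectors \cite{BKS} (see also \cite{MSS}). The copying matrix lets us do this rounding without storing the tensor.

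Section~\ref{sec:blind} derives the algorithm and its guarantee. Section~\ref{sec:select} treats the selection from the list and the matching impossibility results. Section~\ref{sec:cost} discusses the computational cost, and Section~\ref{sec:end} concludes.

Vectors are written in bold, and $\Eh$ is the average over the samples. We use the Euclidean norm for vectors and tensors and the operator norm for linear maps. The derivative along $\uu$ is $\partial_{\uu}$, and $\|R\|_1$ is the sum of the absolute coefficients of a power series $R$. Throughout, $D\ge2$.

\section{Blind LDA}
\label{sec:blind}
We first state the model and the main theorem. Section~\ref{sub:prelim} proves a one-dimensional identity, from which Section~\ref{sub:frame} builds the algorithm.

\subsection{Linear Discriminant Analysis}
We observe
\begin{equation}
\x_t=s_t\dl+\nz_t\in\R^D,\qquad t=1,\dots,N.
\label{eq:model}
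\end{equation}
The vector $\dl\neq\mathbf 0$ is unknown. The noise vectors $\nz_t$ are unknown and \emph{deterministic}, with average $\bar\nz$ and non-singular sample covariance $\Sigma$. Random noise that is independent of the $s_t$ is covered by conditioning on it. The $s_t$ are i.i.d.\ from an unknown law with mean $0$ and variance $1$.

For two classes with probabilities $q$ and $1-q$, the variable $s_t$ is the standardised label, and $\dl=\sqrt{q(1-q)}(\bm\mu_+-\bm\mu_-)$, where $\bm\mu_\pm$ are the class averages. The LDA projection and the noise at its output are
\begin{equation}
\w^*=\frac{\Sigma^{-1}\dl}{\dl^\top\Sigma^{-1}\dl},\qquad
\zeta_t=\w^{*\top}(\nz_t-\bar\nz).
\label{eq:lda}
\end{equation}
For a constant $K\ge1$, we assume that $|s_t|\le K$ and
\begin{equation}
\Eh\, e^{\zeta^2/K^2}\le2.
\label{eq:tail}
\end{equation}
For balanced classes ($s_t=\pm1$), we may replace \eqref{eq:tail} by
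\begin{equation}
\Eh\, e^{|\zeta|/K}\le2.
\label{eq:tail2}
\end{equation}
A large $K$ allows heavily overlapping and imbalanced classes.

Let $\Sigma_0=\Sigma+\dl\dl^\top$ and $\sigma^2=\Eh\zeta^2\le2K^2$. The Sherman--Morrison identity gives
\begin{equation}
\w^*\propto\Sigma_0^{-1}\dl,\qquad
\rho^2\triangleq\dl^\top\Sigma_0^{-1}\dl=\frac1{1+\sigma^2}\ge\frac1{3K^2}.
\label{eq:milda}
\end{equation}
The first relation is the one that underlies MILDA. We define $\err(\w)$ as the sine of the angle between $\w$ and $\w^*$ in the inner product given by $\Sigma_0$. This error does not depend on the coordinates or on the scale and sign of $\w$.

\begin{theorem}
\label{thm:main}
For every $K\ge1$ and $\varepsilon\in(0,1)$, there is a constant $C$ with the following property. If $N\ge D^C$, then Algorithm~\ref{alg} takes only $\x_1,\dots,\x_N$, uses $\mathcal O(ND^C)$ operations and returns at most $D^C$ vectors. With probability at least $1-\varepsilon$, one of them satisfies $\err(\w)\le\varepsilon$.
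\end{theorem}

In the proofs, implicit constants depend only on $K$ and $\varepsilon$ unless stated otherwise. We write $o(1)$ for a quantity that can be made smaller than any given constant by increasing the exponent in $N\ge D^C$.

\subsection{Preliminaries to blind LDA}
\label{sub:prelim}
Let $\mathcal P$ be the set of laws of pairs $(a,b)$ of independent real variables such that $\E a=0$, $|a|\le K$, $1/(3K^2)\le\E a^2\le1$, and one of the following holds:
\begin{enumerate}
\item $\E e^{b^2/K^2}\le2$;
\item $a$ is uniform on two points and $\E e^{|b|/K}\le2$.
\end{enumerate}
The set $\mathcal P$ is weakly compact, and all moments are continuous on it. Put $z=a+b$, let $m_a$ and $m_z$ be the moment generating functions, and write
\begin{equation}
g(\lambda)=\frac{m_a'(\lambda)}{m_a(\lambda)}=\sum_{i\ge0}g_i\lambda^i.
\label{eq:g}
\end{equation}
Each $g_i$ is a polynomial in the moments of $a$. To a real polynomial $F$ we associate the polynomial
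\begin{equation}
G_F(k)=\sum_{i\ge0}g_i\,\E[F^{(i)}(z)]\,k^i .
\end{equation}
The variable $k$ will be the inner product of two directions.

\begin{lemma}
\label{lem:1d}
For each law in $\mathcal P$ and each $\eta>0$, there are real polynomials $P,R,F_0,\dots,F_L$ such that
\begin{equation}
P(k)^2-P(k)=\sum_{l=0}^Lk^lG_{F_l}(k)+R(k).
\label{eq:cert}
\end{equation}
Here $P$ has non-negative coefficients, $P(0)=0$, $P(1)=1$, $\|R\|_1<\eta$ and $\|F_l(z)\|_{L^2}<\eta/(L+1)$ for all $l$.
\end{lemma}

For example, if $a=\pm1$ and $b=0$, then $F_1(z)=(z-z^3)/2$ vanishes almost surely and $kG_{F_1}(k)=k^4-k^2$. One can thus take $P(k)=k^2$. The lemma says that such an identity survives at every noise level.

\begin{proof}
\emph{A zero of $m_a$.} The function $m_a$ is entire and of exponential type. If it had no zeros, Hadamard's factorisation theorem would make $\log m_a$ linear, contradicting $\E a^2>0$. Let $\lambda_0,\dots,\lambda_L$ be its distinct zeros of least modulus $r_0$. Put $p(\lambda)=\prod_{j=1}^L(\lambda-\lambda_j)=\sum_lp_l\lambda^l$. The poles of $g$ are simple, so
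\begin{equation}
p(\lambda)g(\lambda)=\frac{c}{1-\lambda/\lambda_0}+\sum_ie_i\lambda^i,
\label{eq:pole}
\end{equation}
where $c\ne0$ and the last series has radius of convergence larger than $r_0$. Let $\Omega=\mathbb C$ in case 1 and $\Omega=\{|\mathrm{Re}\,\lambda|<1/(2K)\}$ in case 2. In case 2 the zeros of $m_a$ are imaginary, so $\lambda_0\in\Omega$ in both cases.

\emph{Duality.} For a real polynomial $H$, let $\mathcal N(H)$ be the infimum of $\sum_l\|F_l(z)\|_{L^2}+\|R\|_1$ over all representations $H=\sum_{l=0}^Lk^lG_{F_l}+R$. This is a seminorm, and it suffices to make $\mathcal N(P^2-P)$ arbitrarily small. By the Hahn--Banach theorem, $\mathcal N(H)$ is the supremum of $f(H)$ over the linear functionals with $|f|\le\mathcal N$. Fix such an $f$. The bounds below depend on the law of $(a,b)$, but not on $f$.

The numbers $f_i=f(k^i)$ satisfy $|f_i|\le1$. For each $l\le L$ we have $|f(k^lG_F)|\le\|F(z)\|_{L^2}$. Hence $f(k^lG_F)=\E[S_lF(z)]$ for some $S_l$ with $\E S_l^2\le1$. Taking $F(z)=z^j/j!$ for all $j$ and comparing Taylor coefficients gives
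\begin{equation}
m_z(\lambda)h_l(\lambda)=\E[S_le^{\lambda z}],\quad
h_l(\lambda)\triangleq\sum_if_{i+l}g_i\lambda^i .
\label{eq:cont}
\end{equation}
The series $h_l$ converges for $|\lambda|<r_0$. The expectation is analytic on $\Omega$, with modulus at most $m_z(2\,\mathrm{Re}\,\lambda)^{1/2}$. So \eqref{eq:cont} holds throughout the convex set $\Omega\cap\{|\lambda|<r_0\}$.

\emph{Continuation across the zero.} Let $\Phi(w)=\sum_if_iw^i$. Multiplying the $i$th coefficient of \eqref{eq:pole} by $f_i$ gives
\begin{equation}
\sum_lp_l\lambda^lh_l(\lambda)=c\,\Phi(\lambda/\lambda_0)+\sum_if_ie_i\lambda^i .
\label{eq:had}
\end{equation}
Choose a closed disc in $\Omega$, centred at $\lambda_0$, that contains no other zero of $m_z$ and lies within the disc of convergence of $\sum e_i\lambda^i$. By \eqref{eq:cont} and \eqref{eq:had}, $\Phi$ continues meromorphically to a fixed disc around $1$. It is uniformly bounded on the boundary of that disc, and its only possible pole is at $1$. This pole is at most simple, because $|\Phi(r)|\le1/(1-r)$ for $0<r<1$. Thus $\Psi(w)=(1-w)\Phi(w)$ is analytic on the disc. By Cauchy's formula, $\Psi'$ is bounded near $1$, uniformly in $f$.

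\emph{Choice of $P$.} Extend $f$ to series with summable coefficients, and let $P_r(k)=(1-r)/(1-rk)$. Then $f(P_r)=\Psi(r)$ and
\[
f(P_r^2)=(1-r)^2\big(r\Phi(r)\big)'=\Psi(r)+r(1-r)\Psi'(r).
\]
Obtain $P$ from $P_r$ by dropping the constant term, truncating far enough, and rescaling so that $P(1)=1$. Then $\|P-P_r\|_1\le3(1-r)$, and hence
\[
|f(P^2-P)|\le(1-r)\big(|\Psi'(r)|+9\big).
\]
The right-hand side tends to $0$ as $r\uparrow1$, uniformly in $f$.
\end{proof}

Given these polynomials, fix $J\ge1$ with $J\ge\deg F_l$ for all $l$. Put $c_{l,i}=\E F_l^{(i)}(z)$ and $\theta=\sqrt{\eta/(L+1)}$. Choose $\gamma>0$ so small that
\begin{equation}
\E F_l(z)^2+\gamma\sum_{i=0}^J\E F_l^{(i)}(z)^2<\theta^4\quad\text{for all }l.
\label{eq:gamma}
\end{equation}
We call the finite collection $(P,R,(g_i)_{i\le J},(c_{l,i}),\theta,\gamma)$ a \emph{template}. It does not depend on $D$.

\subsection{The blind LDA framework}
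\label{sub:frame}
Let $\mb$ and $\Sg$ be the sample average and covariance of the $\x_t$, and let $\y_t=\Sg^{-1/2}(\x_t-\mb)$. Our target is the unit vector
\[
\vv=\Sg^{-1/2}\dl/\hat\rho,\qquad\hat\rho=\|\Sg^{-1/2}\dl\|.
\]
For a template with $P(k)=\sum_iP_ik^i$, define
\begin{equation}
\ta(\uu)=\big(\sqrt{P_i}\,\uu^{\otimes i}\big)_{1\le i\le\deg P}\in\R^M,
\end{equation}
so that $\langle\ta(\uu),\ta(\uu')\rangle=P(\uu^\top\uu')$. We construct a matrix that maps $\ta(\vv)$ close to $\ta(\vv)\otimes\ta(\vv)$, and then recover $\vv$ from it.

\subsubsection{Constructing the copying matrix}
Let $\mathcal H$ be the space of polynomials of degree at most $J$ on $\R^D$, with the Hilbert norm
\begin{equation}
\|F\|_{\mathcal H}^2=\Eh F(\y)^2+\gamma\sum_{i=0}^J\Eh\|\nabla^iF(\y)\|^2 .
\end{equation}
For $\uu\in\R^D$, define $\alpha_{\uu},\beta_{l,\uu}\in\mathcal H$ by
\begin{align}
\langle\alpha_{\uu},F\rangle_{\mathcal H}&=\sum_{i=0}^Jg_i\,\Eh\,\partial_{\uu}^iF(\y)\quad(F\in\mathcal H),\label{eq:alpha}\\
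\Eh\,\nabla^i\beta_{l,\uu}(\y)&=c_{l,i}\,\uu^{\otimes i}\quad(0\le i\le J).\label{eq:beta}
\end{align}
The system \eqref{eq:beta} has a unique solution: $i=J$ fixes the terms of degree $J$, then $i=J-1$ fixes those of degree $J-1$, and so on. Both $\alpha_{\uu}$ and $\beta_{l,\uu}$ are polynomial in $\uu$, with coefficients that can be computed from the data. For all $\uu,\uu'$,
\begin{equation}
\langle\alpha_{\uu},\beta_{l,\uu'}\rangle_{\mathcal H}=G_{F_l}(\uu^\top\uu').
\label{eq:pair}
\end{equation}
With $R(k)=\sum_iR_ik^i$, stack these objects into
\begin{align*}
\bm\alpha(\uu)&=\big(\theta\,\alpha_{\uu}\otimes\uu^{\otimes l}\big)_l\oplus\big(|R_i|^{1/2}\uu^{\otimes i}\big)_i,\\
\bm\beta(\uu)&=\big(\theta^{-1}\beta_{l,\uu}\otimes\uu^{\otimes l}\big)_l\oplus\big(\mathrm{sgn}(R_i)|R_i|^{1/2}\uu^{\otimes i}\big)_i,
\end{align*}
and put $\rr_\pm=(\bm\alpha\pm\bm\beta)/2$. Using an orthonormal basis of $\mathcal H$, let $A$ and $B$ be the coefficient matrices of the polynomial maps
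\[
\uu\mapsto\ta(\uu)\oplus\rr_+(\uu),\qquad
\uu\mapsto\ta(\uu)^{\otimes2}\oplus\rr_-(\uu),
\]
with columns indexed by a common list of monomials in $\uu$. The \emph{copying matrix} $\Lambda:\R^M\to\R^M\otimes\R^M$ is the upper left block of $BA^\dagger$, where $A^\dagger$ is the pseudo-inverse.

\begin{lemma}
\label{lem:copy}
We have $\|\Lambda\|\le1$, and the range of $\Lambda$ consists of symmetric tensors. If
\begin{equation}
\|\alpha_{\vv}\|_{\mathcal H}\le2\quad\text{and}\quad\|\beta_{l,\vv}\|_{\mathcal H}\le\theta^2\ \text{ for all }l,
\label{eq:good}
\end{equation}
then $\|\Lambda\ta(\vv)-\ta(\vv)^{\otimes2}\|\le2\sqrt\eta$.
\end{lemma}

\begin{proof}
Let $k=\uu^\top\uu'$. By \eqref{eq:cert} and \eqref{eq:pair}, $P(k)^2-P(k)=\langle\bm\alpha(\uu),\bm\beta(\uu')\rangle$. Averaging over the two orders of $\uu$ and $\uu'$ gives
\[
P(k)+\langle\rr_+(\uu),\rr_+(\uu')\rangle=P(k)^2+\langle\rr_-(\uu),\rr_-(\uu')\rangle .
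\]
This is a polynomial identity, so $A^\top A=B^\top B$. Hence $U=BA^\dagger$ is a partial isometry with $UA=B$, and $\|\Lambda\|\le1$. The upper block of $B$ has its range in the span of the tensors $\ta(\uu)^{\otimes2}$, which are symmetric.

Since $UA=B$, the difference $\ta(\vv)^{\otimes2}-\Lambda\ta(\vv)$ is the upper block of $U(\mathbf 0\oplus\rr_+(\vv))$. Under \eqref{eq:good}, we have $\|\bm\alpha(\vv)\|^2\le5\eta$ and $\|\bm\beta(\vv)\|^2\le2\eta$. Therefore $\|\rr_+(\vv)\|\le2\sqrt\eta$.
\end{proof}

Note that \eqref{eq:good} concerns only $\vv$. The vectors $\alpha_{\uu}$ and $\beta_{l,\uu}$ may be arbitrarily large for other $\uu$. This is why the noise is unrestricted in the other directions.

\subsubsection{A finite set of templates suffices}
\begin{lemma}
\label{lem:sample}
For every $K,\eta,\varepsilon$, there are a finite set $\mathcal T$ of templates and a constant $C$ such that the following holds for $N\ge D^C$. With probability at least $1-\varepsilon/2$, some template in $\mathcal T$ satisfies \eqref{eq:good}, and
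\begin{equation}
\|\Sigma_0^{-1/2}\Sg\Sigma_0^{-1/2}-I\|=\mathcal O(\sqrt{D/N}).
\label{eq:white}
\end{equation}
\end{lemma}

\begin{proof}
Constants in this proof may also depend on $\eta$. Let $g_i^s$ be the coefficients \eqref{eq:g} for the law of $s_t$. Put $\hat g_i=\hat\rho^{\,i+1}g_i^s$ and $z_t=\vv^\top\y_t$.

\emph{Sufficient conditions.} Fix a law in $\mathcal P$ and its template. We claim that there is a $\kappa>0$, depending only on these, such that \eqref{eq:good} follows from three conditions:
\begin{itemize}
\item[(a)] the first $2J$ sample moments of $z_t$ are within $\kappa$ of the moments of $z$;
\item[(b)] $|\hat g_i-g_i|\le\kappa$ for $i\le J$;
\item[(c)] every $F\in\mathcal H$ satisfies
\[
\Big|\sum_i\hat g_i\Eh\partial_{\vv}^iF\Big|\le\tfrac32\big(\Eh F^2\big)^{\frac12}+\kappa\Big(\sum_i\Eh\|\nabla^iF\|^2\Big)^{\frac12}.
\]
\end{itemize}
Indeed, (b) and (c) give $\|\alpha_{\vv}\|_{\mathcal H}\le\frac32+\kappa(1+\sqrt{J+1})/\sqrt\gamma$. By uniqueness in \eqref{eq:beta}, $\beta_{l,\vv}(\y)=\hat F_l(\vv^\top\y)$, where the univariate polynomial $\hat F_l$ solves $\Eh\hat F_l^{(i)}(z_t)=c_{l,i}$. Thus $\|\beta_{l,\vv}\|_{\mathcal H}^2$ is a fixed continuous function of the moments in (a). At the moments of $z$, it equals the left-hand side of \eqref{eq:gamma}. This proves the claim.

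\emph{Choice of $\mathcal T$.} Around each law in $\mathcal P$, take the open set of laws whose first $2J$ moments of $z$ and coefficients $g_0,\dots,g_J$ differ from its own by less than $\kappa/2$. Finitely many of these sets cover $\mathcal P$. Let $\mathcal T$ consist of their templates.

Let $s$ be distributed as $s_t$, and let $\zeta$ be an independent uniform draw from $\zeta_1,\dots,\zeta_N$. The law of $(\rho s,\rho\zeta)$ belongs to $\mathcal P$, and its coefficients are $\rho^{i+1}g_i^s$. Fix a template in $\mathcal T$ whose open set contains this law. We verify (a)--(c) for it. Each of the finitely many probability bounds below is an application of Markov's inequality, with constants chosen to make the total failure probability at most $\varepsilon/2$.

\emph{Conditions (a) and (b).} The quantities $\hat\rho$ and $z_t$ are affine invariant, so we may take $\bar\nz=\mathbf 0$ and $\Sigma_0=I$. Then $\|\dl\|=\rho$ and $\dl^\top\x_t/\rho=\rho(s_t+\zeta_t)$. With $\mathbf e=\Eh[s_t\nz_t]$,
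\[
\Sg-I=\big(\Eh s_t^2-(\Eh s_t)^2-1\big)\dl\dl^\top+\dl\mathbf e^\top+\mathbf e\dl^\top .
\]
Since $\E\|\mathbf e\|^2=\mathrm{tr}(\Sigma)/N\le D/N$, we obtain \eqref{eq:white}. Hence $\hat\rho=\rho+\mathcal O(\sqrt{D/N})$, which gives (b).

Also $\|\mb\|=\mathcal O(N^{-1/2})$. The differences $d_t=z_t-\rho(s_t+\zeta_t)$ therefore have mean square $\mathcal O(D/N)$, so that $\sum_td_t^2=\mathcal O(D)$. It follows that $\Eh d_t^{2J}=\mathcal O(D^J/N)=o(1)$. The first $2J$ sample moments of $s_t+\zeta_t$ are unbiased for those of $s+\zeta$ and have variance $\mathcal O(1/N)$. H\"older's inequality now gives (a).

\emph{Condition (c).} Regard $F$ as a polynomial in $\x$, so that $\partial_{\dl}=\hat\rho\,\partial_{\vv}$. Taylor expansion at $\nz_t$ gives
\begin{align*}
\mathcal E(F)&\triangleq\Eh\Big[s_tF(\x_t)-\sum_ig_i^s\partial_{\dl}^iF(\x_t)\Big]\\
&=\frac1N\sum_{t=1}^N\sum_{j=0}^J\chi_j(s_t)\,\partial_{\dl}^jF(\nz_t),\\
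\chi_j(s)&\triangleq\frac{s^{j+1}}{j!}-\sum_{i\le j}g_i^s\frac{s^{j-i}}{(j-i)!}.
\end{align*}
Each $\chi_j(s_t)$ is bounded. It has mean zero, as is seen from the coefficient of $\lambda^j$ in $m_s'=g^sm_s$. The vector $\bm\chi=(\chi_j(s_t))_{t,j}$ thus has a block diagonal covariance matrix of norm $\mathcal O(1)$.

As $F$ varies, the vector $(\partial_{\dl}^jF(\nz_t))_{t,j}$ ranges over a \emph{deterministic} subspace of dimension at most $(D+1)^J$. The projection of $\bm\chi$ onto this subspace has expected squared norm $\mathcal O(D^J)$. By the Cauchy--Schwarz inequality, simultaneously for all $F$,
\[
\mathcal E(F)^2\le\mathcal O(D^J/N)\sum_j\Eh\big(\partial_{\dl}^jF(\nz_t)\big)^2 .
\]
Expanding at $\x_t$ and using $|s_t|\le K$ bounds the last sum by $\mathcal O(1)\sum_j\Eh\|\nabla^jF(\y)\|^2$. Finally,
\[
\sum_i\hat g_i\Eh\partial_{\vv}^iF=\hat\rho\,\big(\Eh[s_tF]-\mathcal E(F)\big),
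\]
and $\hat\rho^2\Eh s_t^2\le1+o(1)$. This proves (c).
\end{proof}

\subsubsection{Decoding the copying matrix}
For $\uu_1,\dots,\uu_n\in\R^M$, define $T_1(\uu_1)=\uu_1$ and
\begin{equation}
T_i(\uu_1,\dots,\uu_i)=\Lambda^\top\big(\uu_i\otimes T_{i-1}(\uu_1,\dots,\uu_{i-1})\big).
\label{eq:chain}
\end{equation}
A \emph{trial} draws independent standard Gaussian vectors $\uu_0,\dots,\uu_n$. It returns the gradients $\hh_1,\dots,\hh_n$ of $\uu_0^\top T_n(\uu_1,\dots,\uu_n)$ with respect to $\uu_1,\dots,\uu_n$.

\begin{lemma}
\label{lem:decode}
Let $M\ge2$, and let $\Lambda$ have norm at most $1$ and a range of symmetric tensors. Suppose that a unit vector $\ta$ satisfies $\|\Lambda\ta-\ta\otimes\ta\|\le\nu$, where $0<\nu\le1/50$. Put $n=\lceil\nu^{-1}\log_2M\rceil$. With probability at least $2^{-11n}$, a trial returns a non-zero vector whose angle with $\ta$ has squared sine at most $28\nu$.
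\end{lemma}

\begin{proof}
\emph{$T_n$ is large at $\ta$.} Let $X\uu=\Lambda^\top(\ta\otimes\uu)$. Then $\|X\|\le1$ and $\ta^\top X\ta\ge1-\nu$, so the part of $X\ta$ orthogonal to $\ta$ has norm at most $\sqrt{2\nu}$. For $\uu\perp\ta$ we have $|\ta^\top X\uu|\le\nu\|\uu\|$. We also have $\|X\uu\|\le\|\uu\|/\sqrt2$, because $\Lambda^\top$ annihilates the antisymmetric part of $\ta\otimes\uu$.

Consider $p\ta+\uu$ with $\uu\perp\ta$ and $\|\uu\|\le p$. Its image under $X$ has a component of at least $(1-2\nu)p$ along $\ta$. The orthogonal part has norm at most $(\sqrt{2\nu}+1/\sqrt2)p\le(1-2\nu)p$. By induction,
\begin{equation}
\|T_n(\ta,\dots,\ta)\|\ge(1-2\nu)^n.
\label{eq:large}
\end{equation}

\emph{A good position.} Take an orthonormal basis whose first element is $\ta$. For $j=(j_1,\dots,j_n)$, let $\mathbf t_j\in\R^M$ be the value of $T_n$ at the corresponding basis vectors. As a linear map from $(\R^M)^{\otimes n}$ to $\R^M$, $T_n$ has norm at most $1$. Hence $\sum_j\|\mathbf t_j\|^2\le M$.

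Let $\ell(j)$ count the indices $i$ with $j_i\ne1$. Give $j$ the weight $W_j=2^{n-\ell(j)}\|\mathbf t_j\|^2$, and let $Z=\sum_jW_j$. By \eqref{eq:large}, $Z\ge2^n(1-2\nu)^{2n}$. Jensen's inequality gives
\begin{align*}
\sum_j\frac{W_j}Z\ell(j)&\le\log_2\sum_j\frac{W_j}Z2^{\ell(j)}\\
&\le\log_2M-2n\log_2(1-2\nu)\le7\nu n.
\end{align*}
There is thus a position $i$ with $Z'\triangleq\sum_{j:j_i\ne1}W_j\le7\nu Z$.

\emph{The probability of success.} Write $\hh_i=h\ta+\hh^\perp$ with $\hh^\perp\perp\ta$. First suppose that $\uu_1,\dots,\uu_n$ have covariance $I+\ta\ta^\top$, and call the resulting law $\mathbb Q$. Distinct monomials in these vectors are orthogonal, so
\[
\E_{\mathbb Q}\|\hh^\perp\|^2=Z',\qquad\E_{\mathbb Q}h^2=(Z-Z')/2 .
\]
The variable $Y=h^2-\|\hh^\perp\|^2/(28\nu)$ therefore has mean at least $Z/6$. A polynomial of degree $n$ in Gaussian variables satisfies $\E h^4\le9^n(\E h^2)^2$ \cite[Ch.~5]{Janson}. Since $Y\le h^2$, the Cauchy--Schwarz inequality gives
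\[
\mathbb Q(Y>0)\ge\frac{(Z/6)^2}{9^nZ^2/4}=9^{-n-1}.
\]
Under the standard Gaussian law $\mathbb P$, the density $d\mathbb Q/d\mathbb P$ has $(3/2)$th moment $2^{n/4}$. By H\"older's inequality, $\mathbb P(Y>0)\ge2^{-n/2}9^{-3n-3}$. This is at least $2^{-11n}$, since $n\ge50$. On the event $Y>0$, the vector $\hh_i$ has the required angle.
\end{proof}

\begin{algorithm}[t]
\caption{Blind LDA}
\label{alg}
\KwData{$N$ unlabelled samples $\x_t\in\R^D$}
\KwResult{A list of projection vectors}
Set $\nu=\varepsilon^2/112$ and $\eta=\nu^2/4$\;
$\y_t\leftarrow\Sg^{-1/2}(\x_t-\mb)$\;
\For{each template in the set $\mathcal T$ of Lemma~\ref{lem:sample}}{
Compute $\Lambda$ and set $n=\lceil\nu^{-1}\log_2M\rceil$\;
Run $\lceil2^{11n}\ln(2/\varepsilon)\rceil$ trials\;
\For{each non-zero vector $\hh$ returned}{
Reshape $\hh$ into a matrix with $D$ rows, indexed by the first tensor factor\;
Let $\hat\vv$ be its top left singular vector\;
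Add $\w=\Sg^{-1/2}\hat\vv$ to the list\;
}}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemmas~\ref{lem:copy}--\ref{lem:decode}, with probability at least $1-\varepsilon$, \eqref{eq:white} holds and some normalised $\hh$ satisfies $\langle\hh,\ta(\vv)\rangle^2\ge1-\varepsilon^2/4$. When reshaped, $\ta(\vv)$ is a rank-one matrix with left factor $\vv$. The matrix $H$ obtained from $\hh$ therefore satisfies $\vv^\top HH^\top\vv\ge1-\varepsilon^2/4$ and $\mathrm{tr}(HH^\top)=1$.

Let $\lambda\ge3/4$ be the top eigenvalue of $HH^\top$, and put $c=(\hat\vv^\top\vv)^2$. Then
\[
1-\varepsilon^2/4\le\lambda c+(1-\lambda)(1-c).
\]
This forces $c>1/2$, and then $c\ge1-\varepsilon^2/4$. So the angle between $\w$ and $\Sg^{-1}\dl$, in the inner product given by $\Sg$, has sine at most $\varepsilon/2$. By \eqref{eq:milda} and \eqref{eq:white}, $\err(\w)\le\varepsilon/2+o(1)$.

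The set $\mathcal T$ is fixed, all matrices have size $D^{\mathcal O(1)}$, and $n=\mathcal O(\log D)$. This gives the bounds on the list size and on the number of operations.
\end{proof}

By the \emph{i.i.d.\ model} we mean \eqref{eq:model} with i.i.d.\ noise that is independent of the $s_t$ and whose standardised projections have fourth moments at most $K^4$. In this model, $\Sigma$, $\w^*$, $\err$ and the tail bound are defined with expectations in place of sample averages.

\begin{corollary}
\label{cor:iid}
Theorem~\ref{thm:main} also holds in the i.i.d.\ model.
\end{corollary}

\begin{proof}
Take coordinates in which the noise has mean zero and covariance $I$. Markov's inequality gives the following bounds with probability at least $1-\varepsilon/2$. The sample covariance is within $\mathcal O(D/\sqrt N)$ of $I$, $\|\bar\nz\|=\mathcal O(\sqrt{D/N})$, and $\max_t\|\nz_t\|=\mathcal O(N^{1/4}\sqrt D)$. Moreover, the sample average of the exponential in the tail bound is $\mathcal O(1)$.

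The sample and population versions of $\w^*$ then differ by a vector of norm $\mathcal O(D/\sqrt N)$ that is orthogonal to $\dl$. So the two versions of $\err$, and of every $\zeta_t$, differ by $o(1)$. By Jensen's inequality, \eqref{eq:tail} or \eqref{eq:tail2} holds with a larger constant in place of $K$. Now condition on the noise and apply Theorem~\ref{thm:main} with $\varepsilon/2$.
\end{proof}

\section{Selecting the projection vector}
\label{sec:select}
We now restrict attention to two classes, and determine how much information is needed to pass from the list to a single vector. For balanced classes, the Mahalanobis distance between the class averages is $\Delta=2/\sigma$, and $\rho^2=\Delta^2/(\Delta^2+4)$.

\subsection{Selection with a few labels}
\begin{corollary}
\label{cor:labels}
In the setting of Theorem~\ref{thm:main} or Corollary~\ref{cor:iid}, the labels of $\mathcal O(\log D)$ randomly chosen samples suffice to find, in polynomial time and with probability at least $1-\varepsilon$, a single vector with $\err(\w)\le\varepsilon$.
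\end{corollary}

\begin{proof}
Compute the list with $\varepsilon/2$ in place of $\varepsilon$. Each of its vectors satisfies $\w^\top\Sg\w=1$. For a uniformly random $t$, multiply $\w^\top(\x_t-\mb)$ by the indicator of the positive class, which equals $q+\sqrt{q(1-q)}\,s_t$. The product has second moment at most $1$. By the bounds in the proof of Lemma~\ref{lem:sample}, its mean has absolute value
\[
\rho\sqrt{q(1-q)}\sqrt{1-\err(\w)^2}+o(1).
\]
The factor $\rho\sqrt{q(1-q)}$ is bounded below in terms of $K$. A median of $\mathcal O(\log D)$ block averages, each of constant size, estimates all $D^C$ means to any fixed accuracy with probability at least $1-\varepsilon/2$. Select the vector whose estimate is largest in absolute value.
\end{proof}

\subsection{Selection without labels}
Labels become unnecessary if every one-dimensional projection of the noise is unimodal and the classes are far enough apart. Examples are all log-concave laws and all mixtures of Gaussians with a common mean.

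\begin{theorem}
\label{thm:uni}
Fix $K$, $\varepsilon$ and $\Delta_0>2\sqrt3$. Consider the i.i.d.\ model with balanced classes, unimodal noise projections and $\Delta\ge\Delta_0$. There are a constant $C$ and a polynomial-time estimator, using no labels, such that for $N\ge D^C$,
\[
\err(\hat\w)\le C\sqrt{D/N}
\]
with probability at least $1-\varepsilon$.
\end{theorem}

The threshold comes from the first zero of a unimodal characteristic function. Inequalities of this kind are collected in \cite{Ushakov}; we prove the form that we need.

\begin{lemma}
\label{lem:zero}
If $\zeta$ is unimodal with variance $V<\pi^2/3$, then $|\E e^{\mathrm i\zeta}|\ge(\pi^2-3V)/28$.
\end{lemma}

\begin{proof}
Assume that $\E\zeta=0$, and let $y_0$ be a mode. By Khinchin's theorem \cite{DJ}, $\zeta$ has the law of $y_0+UY$, with $U$ uniform on $[0,1]$ and independent of $Y$. Then $\E Y=-2y_0$ and $V+y_0^2=\E Y^2/3\ge4y_0^2/3$. Hence $|y_0|<\pi$.

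Put $Q(y)=y^3-\pi^2y+2\pi^2\sin y$. The odd function $Q(y)/(1+\cos y)$ is non-decreasing on $(-\pi,\pi)$. Indeed, its derivative has the sign of
\[
3y^2+\pi^2-y(\pi^2-y^2)\tan(y/2).
\]
We have $\tan(y/2)=\sum_{j=1,3,\dots}4y/(j^2\pi^2-y^2)$ and $\sum_{j=3,5,\dots}(j^2-1)^{-1}=1/4$. The subtracted term is therefore at most $4y^2+y^2(\pi^2-y^2)/\pi^2\le3y^2+\pi^2$.

Next, $Q(\pi+t)=3\pi t^2+t^3+2\pi^2(t-\sin t)$. The ratio thus tends to $6\pi$ at $\pi$, and $Q(y)\ge6\pi(1+\cos y)$ for all $y\ge\pi$. Let $c\in[-6\pi,6\pi]$ be the value of the ratio at $y_0$, and put $H(y)=Q(y)-c(1+\cos y)$. Then $H(y_0)=0$ and $(y-y_0)H(y)\ge0$ for all real $y$.

The average of $H'$ over any interval with endpoint $y_0$ is therefore non-negative, and so is $H'(y_0)$. Consequently,
\[
0\le\E H'(\zeta)=3V-\pi^2+2\pi^2\E\cos\zeta+c\,\E\sin\zeta .
\]
The lemma follows because $\sqrt{4\pi^4+36\pi^2}<28$.
\end{proof}

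\begin{proof}[Proof of Theorem~\ref{thm:uni}]
Constants may now depend on $\Delta_0$, and all stochastic bounds hold with probability as close to $1$ as required. Split the data into three parts of equal size. For the analysis, take $\E\x=\mathbf 0$ and $\Sigma_0=I$. The characteristic functions satisfy
\begin{equation}
\varphi_{\x}(\uu)=\cos(\uu^\top\dl)\,\varphi_{\nz}(\uu).
\label{eq:cf}
\end{equation}
Let $\rho_0^2=\Delta_0^2/(\Delta_0^2+4)>3/4$, and fix $\omega_1$ with $\pi/(2\rho_0)<\omega_1<\pi/\sqrt3$.

\emph{The list.} Apply Corollary~\ref{cor:iid} to the first part, with a small fixed accuracy. All listed vectors have norm $1+o(1)$, and one of them satisfies $\omega_1|\w^\top\dl|\ge\pi/2$.

\emph{Selection.} Give each $\w$ the score $\min_{0\le\omega\le\omega_1}|\varphi_{\x}(\omega\w)|$. By \eqref{eq:cf}, some listed vector has score zero. Estimate the scores from the second part, on a grid of mesh $N^{-1/2}$, and select the smallest.

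For fixed $\w$, the error of the empirical characteristic function vanishes at $\omega=0$, and its derivative has mean square $\mathcal O(1/N)$. Its maximum over $[0,2]$ thus has mean square $\mathcal O(1/N)$. The list size does not depend on $N$, so by a union bound the selected vector has score $o(1)$. By Lemma~\ref{lem:zero}, $|\varphi_{\nz}(\omega\w)|$ is bounded below by a positive constant for $\omega\le\omega_1$. The cosine in \eqref{eq:cf} must therefore be $o(1)$ somewhere in this range. This gives
\[
|\w^\top\dl|\ge\pi/(2\omega_1)-o(1)\ge\sqrt3/2 .
\]

\emph{Refinement.} The variance of $\w^\top\nz$ is now at most $1/4+o(1)$. Since $\cos y\ge1-y^2/2$, we have $\mathrm{Re}\,\varphi_{\nz}(\omega\w)\ge0.4$ on $[0,2]$. On this interval, $|\mathrm{Re}\,\varphi_{\x}(\omega\w)|$ is thus at least a constant times $|\omega-\omega_*|$, where $\omega_*=\pi/(2|\w^\top\dl|)<2$.

Use the third part for all remaining sample averages. Let $\hat\omega$ minimise $|\Eh\cos(\omega\w^\top(\x-\mb))|$ on a grid of mesh $N^{-1/2}$ in $[0,2]$. Then $\hat\omega-\omega_*=\mathcal O(N^{-1/2})$. Differentiating \eqref{eq:cf} at the zero $\omega_*\w$ gives
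\begin{equation}
\E\big[\x\sin(\omega_*\w^\top\x)\big]=\pm\,\mathrm{Re}\,\varphi_{\nz}(\omega_*\w)\,\dl .
\label{eq:grad}
\end{equation}
This vector is exactly parallel to $\dl$, although $\w$ is only a rough estimate. We therefore set
\[
\hat{\mathbf d}=\Eh\big[(\x-\mb)\sin(\hat\omega\w^\top(\x-\mb))\big],\qquad\hat\w=\Sg^{-1}\hat{\mathbf d},
\]
which is the MILDA projection with $\hat{\mathbf d}$ as its ground-truth statistic.

The sample version of \eqref{eq:grad} has error $\mathcal O(\sqrt{D/N})$. Using $\hat\omega$ and $\mb$ changes the sine by $\mathcal O(N^{-1/2})$ in root mean square. Since $\Eh\|\x\|^2=\mathcal O(D)$ and $\|\mb\|=\mathcal O(\sqrt{D/N})$, the total error of $\hat{\mathbf d}$ is $\mathcal O(\sqrt{D/N})$. Finally, the fourth moment bound gives $\|\Sg-I\|=o(1)$ and $\|(\Sg-I)\dl\|=\mathcal O(\sqrt{D/N})$. Hence $\hat\w$ is also within $\mathcal O(\sqrt{D/N})$ of the vector \eqref{eq:grad}, which is parallel to $\w^*$ and has norm at least $0.4\rho_0$.
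\end{proof}

\subsection{Optimality of both results}
\begin{proposition}
\label{prop:lower}
Consider the i.i.d.\ model with balanced classes, any fixed $\Delta>0$ and any $N$. For a sufficiently large $K$, depending only on $\Delta$, the following hold.
\begin{enumerate}
\item A method that receives $B$ bits of side information achieves $\err(\hat\w)<1/\sqrt2$ with probability at most $2^B/D$ on some instance.
\item If $\Delta\le2\sqrt3$, this remains true for log-concave noise. Without side information, $\E\,\err(\hat\w)^2\ge1-1/D$ on some such instance.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\x$ have i.i.d.\ coordinates $s^{(j)}+b^{(j)}$, where $s^{(j)}$ is a uniform sign and $b^{(j)}$ is an independent centred Gaussian of variance $4/\Delta^2$. Any of the $D$ signs can serve as the label. This gives $D$ instances with the same unlabelled data, whose LDA projections are the coordinate axes. These are orthogonal for $\Sigma_0\propto I$, so the values $1-\err(\w)^2$ of a fixed $\w$ sum to $1$ over the instances.

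Given the data and its internal randomness, the method has at most $2^B$ possible outputs. Each succeeds on at most one instance. Averaging over the instances proves the first claim.

For the second, let $b^{(j)}$ be the sum of a uniform variable on $[-1,1]$ and an independent centred Gaussian of variance $4/\Delta^2-1/3\ge0$. A uniform sign plus this uniform variable is uniform on $[-2,2]$. In each instance, the noise thus has independent log-concave coordinates. The same averaging proves both statements.
\end{proof}

A label is one bit, so Corollary~\ref{cor:labels} has the optimal order in $D$, and Theorem~\ref{thm:main} cannot avoid a list. The threshold in Theorem~\ref{thm:uni} cannot be lowered, even with unlimited data and time. Related bounds on the distance between the components of a log-concave mixture are given in \cite{BX}.

The independence of labels and noise cannot simply be dropped either. If $\x$ is standard Gaussian and the label is the sign of $\vv^\top\x$, then the two classes have equal covariances, but the unlabelled data do not depend on $\vv$.

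\section{Computational cost}
\label{sec:cost}
We count operations on real numbers, with singular value decompositions at polynomial cost and Gaussian sampling as a primitive. Algorithm~\ref{alg} uses the data only through sample moments of bounded order. Each copying matrix is obtained from these in closed form. A trial needs $\mathcal O(nM^3)$ operations, using one forward and one backward pass through \eqref{eq:chain}. The tensor $T_n$, which has $D^{\Theta(\log D)}$ entries, is never formed.

The templates are constants of the algorithm and depend only on $K$ and $\varepsilon$. They come from a compactness argument, so we have no explicit bound on the exponent $C$ in general. For balanced classes in which $\Eh\zeta^6$ is small enough in terms of $\varepsilon$, the proof of Lemma~\ref{lem:sample} shows that the example after Lemma~\ref{lem:1d} is the only template needed, with $J=3$. Even then, the proven number of trials is far too large for practical use. We report no numerical experiments.

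\section{Conclusion \& Future Work}
\label{sec:end}
When the noise is independent of the labels and light-tailed at the LDA output, the ground-truth statistic of MILDA can be replaced by $\Theta(\log D)$ bits, with polynomially many samples and operations. For balanced classes in unimodal i.i.d.\ noise with bounded fourth moments, it can be omitted altogether precisely when the Mahalanobis distance exceeds $2\sqrt3$.

The most immediate open problem is to find the best exponents in Theorem~\ref{thm:main}, and whether the dependence on $1/\varepsilon$ can be made polynomial in general, as it is in Theorem~\ref{thm:uni}. We also do not know whether a variance bound can replace the tail bound, or whether the method extends to several classes whose averages are not collinear.

\begin{thebibliography}{99}
\bibitem{Fisher} R. A. Fisher, ``The use of multiple measurements in taxonomic problems,'' \emph{Ann. Eugenics}, vol. 7, 1936.
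\bibitem{MILDA} N. Heintz, T. Francart and A. Bertrand, ``Minimally informed linear discriminant analysis: training an LDA model with unlabelled data,'' arXiv:2310.11110, 2023.
\bibitem{Pena} D. Pe\~na and F. J. Prieto, ``The kurtosis coefficient and the linear discriminant function,'' \emph{Statist. Probab. Lett.}, vol. 49, 2000.
\bibitem{MartinClemente} R. Mart\'in-Clemente and V. Zarzoso, ``LDA via L1-PCA of whitened data,'' \emph{IEEE Trans. Signal Process.}, vol. 68, 2020.
\bibitem{Brubaker} S. C. Brubaker and S. S. Vempala, ``Isotropic PCA and affine-invariant clustering,'' arXiv:0804.3575, 2008.
\bibitem{Davis} D. Davis, M. D\'iaz and K. Wang, ``Clustering a mixture of Gaussians with unknown covariance,'' arXiv:2110.01602, 2021.
\bibitem{Jia} H. Jia and S. S. Vempala, ``Robustly clustering a mixture of Gaussians,'' arXiv:1911.11838, 2019.
\bibitem{Cao} X. Cao and S. S. Vempala, ``Contrastive moments: unsupervised halfspace learning in polynomial time,'' arXiv:2311.01435, 2023.
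\bibitem{Bakshi} A. Bakshi, P. K. Kothari, G. Rajendran, M. Tulsiani and A. Vijayaraghavan, ``Efficient certificates of anti-concentration beyond Gaussians,'' arXiv:2405.15084, 2024.
\bibitem{Arora} S. Arora, R. Ge, A. Moitra and S. Sachdeva, ``Provable ICA with unknown Gaussian noise, with implications for Gaussian mixtures and autoencoders,'' in \emph{Proc. NeurIPS}, 2012.
\bibitem{Goyal} N. Goyal, S. S. Vempala and Y. Xiao, ``Fourier PCA and robust tensor decomposition,'' in \emph{Proc. STOC}, 2014.
\bibitem{VempalaXiao} S. S. Vempala and Y. Xiao, ``Structure from local optima: learning subspace juntas via higher order PCA,'' arXiv:1108.3329, 2011.
\bibitem{Bordes} L. Bordes, S. Mottelet and P. Vandekerkhove, ``Semiparametric estimation of a two-component mixture model,'' \emph{Ann. Statist.}, vol. 34, 2006.
\bibitem{Hunter} D. R. Hunter, S. Wang and T. P. Hettmansperger, ``Inference for mixtures of symmetric distributions,'' \emph{Ann. Statist.}, vol. 35, 2007.
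\bibitem{Gassiat} \'E. Gassiat, S. Le Corff and L. Leh\'ericy, ``Deconvolution with unknown noise distribution is possible for multivariate signals,'' arXiv:2006.14226, 2020.
\bibitem{XiaoFang} W. Xiao, Y. Fang, H. Chen, S. Jia, V. D. Calhoun and Y. Bi, ``Identifiable but hard to estimate: rotation in equally spaced overcomplete ICA,'' arXiv:2611.11852, 2026.
\bibitem{Agler} J. Agler and J. E. McCarthy, \emph{Pick Interpolation and Hilbert Function Spaces}. Amer. Math. Soc., 2002.
\bibitem{BKS} B. Barak, J. A. Kelner and D. Steurer, ``Dictionary learning and tensor decomposition via the sum-of-squares method,'' in \emph{Proc. STOC}, 2015.
\bibitem{MSS} T. Ma, J. Shi and D. Steurer, ``Polynomial-time tensor decompositions with sum-of-squares,'' in \emph{Proc. FOCS}, 2016.
\bibitem{Janson} S. Janson, \emph{Gaussian Hilbert Spaces}. Cambridge Univ. Press, 1997.
\bibitem{Ushakov} N. G. Ushakov, \emph{Selected Topics in Characteristic Functions}. VSP, 1999.
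\bibitem{DJ} S. Dharmadhikari and K. Joag-Dev, \emph{Unimodality, Convexity, and Applications}. Academic Press, 1988.
\bibitem{BX} M. T. Boedihardjo and Y. Xie, ``Mixture and separation of log-concave measures,'' arXiv:2607.17368, 2026.
\end{thebibliography}
\end{document}
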